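\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\yb}{\bar{y}}
\newcommand{\pih}{\widehat{\pi}}
\newcommand{\Ph}{\widehat{P}}
\newcommand{\pimax}{\pi_{\max}}
\newcommand{\pimin}{\pi_{\min}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\Nmax}{N_{\max}}
\newcommand{\Nmin}{N_{\min}}
\newcommand{\bmax}{b_{\max}}
\newcommand{\psum}{p_{\mathrm{sum}}}
\newcommand{\eps}{\varepsilon}

\title{Dynamic Rank Centrality: A Short Proof of the $\ell_2$ and $\ell_\infty$ Error Bounds}
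\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $n$ items are compared in pairs over a long period, their strengths may drift while the data are being collected. Karl\'e and Tyagi studied this problem for a Bradley--Terry--Luce (BTL) model with Lipschitz winning probabilities, and proved $\ell_2$ and $\ell_\infty$ error bounds for Rank Centrality applied to locally averaged outcomes.

We give a short, elementary proof of their three main theorems. An energy identity shows that the stability of the empirical Markov chain is controlled by a single vector, the residual of the true strengths in the empirical balance equations. Hoeffding's lemma bounds this vector, which gives the $\ell_2$ bounds, and one balance equation then gives the $\ell_\infty$ bound. The proof uses no eigenvector perturbation theorem, no matrix concentration and no leave-one-out argument. It has explicit constants, needs weaker hypotheses, and removes a factor $n$ from the bias for Erd\H{o}s--R\'enyi graphs. A separate argument extends the bounds to sparse union graphs.
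\end{abstract}

\section{Introduction}\label{sec:intro}

Match results and consumer choices often reveal only which of two items was preferred. A ranking of $n$ items must then be assembled from many noisy verdicts, observed along the edges of a comparison graph. The usual approach is to estimate a strength for each item and to sort the estimates.

\paragraph{Static BTL model.} In the model of Bradley, Terry and Luce \cite{BT,Luce}, the odds that one item beats another equal the ratio of their strengths. Rank Centrality, due to Negahban, Oh and Shah \cite{NOS}, estimates the strengths by the stationary distribution of a random walk that moves from losers to winners. Consider an Erd\H{o}s--R\'enyi graph with edge probability $p\gtrsim \log n/n$, with $L$ comparisons per edge and bounded strength ratios. Chen, Fan, Ma and Wang \cite{CFMW} showed that the relative error is then of order $(npL)^{-1/2}$ in $\ell_2$ and $(\log n/(npL))^{1/2}$ in $\ell_\infty$.

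\paragraph{Dynamic BTL model.} Bong et al.\ \cite{Bong} let the strengths vary smoothly in time and analyzed a likelihood method. Karl\'e and Tyagi \cite{KT} proposed to pool the comparisons made near the time of interest and to run Rank Centrality on the pooled data. Their main results are an $\ell_2$ bound for general graphs, and $\ell_2$ and $\ell_\infty$ bounds for Erd\H{o}s--R\'enyi graphs \cite[Theorems 1--3]{KT}. Their $\ell_2$ proof combines a perturbation theorem for stationary distributions, a comparison theorem for spectral gaps, and the matrix Bernstein and Hanson--Wright inequalities. Their $\ell_\infty$ proof splits each coordinate of the error into five terms and uses two families of leave-one-out chains. Later analyses of related estimators \cite{TSSS,LMS,YM} are discussed in Section \ref{sec:discussion}.

\paragraph{Contributions.}
\begin{itemize}
\item We prove all three theorems from two short lemmas. The main observation is that every comparison has a winner, so the two flows along an edge cannot both be small, whatever the outcomes. The symmetric part of the flow matrix therefore needs no concentration, and the antisymmetric part enters only through its row sums.

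\item The bounds we obtain are stronger than the original ones. Corollaries \ref{cor:l2} and \ref{cor:linf} recover the statements of \cite{KT} exactly, with explicit constants.

\item As noted in \cite[Remark 3]{KT}, the hypothesis of the two Erd\H{o}s--R\'enyi theorems makes the pooled graph complete with high probability, and our proof uses this. Theorem \ref{thm:sparse} removes that hypothesis, using the same two lemmas and a vertex deletion. No other result depends on it.
\end{itemize}

\paragraph{Outline.} Section \ref{sec:setup} describes the model and the estimator, and Section \ref{sec:results} states the results. The $\ell_2$ and $\ell_\infty$ bounds are proved in Sections \ref{sec:l2} and \ref{sec:linf}, with one concentration estimate deferred to Appendix \ref{app:residual}. Section \ref{sec:discussion} compares the argument with earlier ones.

\section{Problem setup and algorithm}\label{sec:setup}

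\paragraph{Notation.} Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$ and logarithms are natural. The symbol $\lesssim$ hides an absolute constant. A sum over $\{i,j\}\in\calE$ counts each edge once.

\subsection{The dynamic BTL model}

At time $t\in[0,1]$, item $i$ has strength $w^*_{t,i}>0$. In a comparison of $i$ and $j$, item $j$ wins with probability
\[
y^*_{ij}(t)=\frac{w^*_{t,j}}{w^*_{t,i}+w^*_{t,j}},
\]
and otherwise $i$ wins. For each $t'$ in the grid $\calT=\{0,\frac1T,\dots,1\}$ we are given a graph $G_{t'}$ on $[n]$, and we observe $L$ comparisons on each of its edges. Given the graphs, all outcomes are independent.

\begin{assumption}[Lipschitz smoothness]\label{ass:lip}
For some $M\ge0$, every function $y^*_{ij}$ is $M$-Lipschitz on $[0,1]$.
\end{assumption}

We fix $t\in[0,1]$ and $\delta\in[\frac12,T]$, and mostly omit them from the notation. The target is $\pi=w^*_t/\norm{w^*_t}_1$, and $y^*_{ij}=y^*_{ij}(t)=\pi_j/(\pi_i+\pi_j)$. Put
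\[
b(t')=\max_{i,j}\frac{w^*_{t',i}}{w^*_{t',j}},\qquad b=b(t)=\frac{\pimax}{\pimin},\qquad \beta=\frac{M\delta}{T}.
\]
Since $\pi$ is a probability vector, $n\pimin\le1\le n\pimax\le b$ and $\norm{\pi}_2\ge n^{-1/2}$.

\paragraph{Union graph.} The window $\calN=\{t'\in\calT:|t-t'|\le\delta/T\}$ is nonempty. Let $N_{ij}$ count the times $t'\in\calN$ at which $\{i,j\}$ is an edge of $G_{t'}$. The union graph $G=([n],\calE)$ consists of the pairs with $N_{ij}\ge1$, for which we write $i\sim j$. Let $\yb_{ij}\in[0,1]$ be the fraction won by $j$ of the $LN_{ij}$ comparisons of such a pair in the window. Given the graphs, Assumption \ref{ass:lip} yields the second of the relations
\begin{equation}\label{eq:basic}
\yb_{ij}+\yb_{ji}=1,\qquad |\E\yb_{ij}-y^*_{ij}|\le\beta .
\end{equation}

\subsection{The spectral estimator}

Let $d_i$ be the degree of $i$ in $G$, with extreme values $\dmin$ and $\dmax$, and choose $d\ge\dmax$. The transition matrix $\Ph$ has entries $\Ph_{ij}=\yb_{ij}/d$ for $i\sim j$. Its other off-diagonal entries are zero, and its diagonal makes each row sum to one. Dynamic Rank Centrality \cite[Algorithm 1]{KT} returns a stationary distribution $\pih$ of $\Ph$.

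We work with the matrix $R=d(I-\Ph)^\top$, which does not depend on $d$:
\begin{equation}\label{eq:R}
(Rx)_i=\sum_{j\sim i}(x_i\yb_{ij}-x_j\yb_{ji}).
\end{equation}
Stationarity is the system of balance equations $R\pih=0$. By \eqref{eq:basic}, the \emph{residual} $r=R\pi$ has entries
\begin{equation}\label{eq:r}
r_i=\sum_{j\sim i}\big((\pi_i+\pi_j)\yb_{ij}-\pi_j\big)=\sum_{j\sim i}(\pi_i+\pi_j)(\yb_{ij}-y^*_{ij}).
\end{equation}
The error $h=\pih-\pi$ therefore satisfies
\begin{equation}\label{eq:h}
Rh=-r,\qquad \sum_i h_i=0 .
\end{equation}

\paragraph{Graph parameters.} The algebraic connectivity $\lambda$ of $G$ is the largest number such that
\begin{equation}\label{eq:poincare}
\sum_{\{i,j\}\in\calE}(v_i-v_j)^2\ge\lambda\min_{c\in\R}\sum_i(v_i-c)^2\qquad\text{for all }v\in\R^n .
\end{equation}
It is positive if $G$ is connected and equals $n$ if $G$ is complete. We also set $D=\max_i\sum_{j\sim i}1/N_{ij}$.

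In the \emph{Erd\H{o}s--R\'enyi setting}, the graphs $G_{t'}\sim\mathcal{G}(n,p(t'))$ are independent. Then $G\sim\mathcal{G}(n,p)$ and $\E N_{ij}=\psum$, where
\[
\psum=\sum_{t'\in\calN}p(t'),\qquad p=1-\prod_{t'\in\calN}(1-p(t'))\ge1-e^{-\psum}.
\]

\section{Main results}\label{sec:results}

The bounds are expressed through the following two quantities, used with $s=1$ and $s=\log n$. Each is the sum of a bias term and a noise term:
\[
\eta(s)=2\beta\dmax+8\sqrt{\frac{sD}{L}},\qquad
\eps(s)=2\beta+12\sqrt{\frac{s}{Ln\psum}} .
\]

\subsection{$\ell_2$ error bound}

\begin{theorem}\label{thm:l2}
Fix graphs $(G_{t'})_{t'\in\calT}$ such that $G$ is connected and $\eta(\log n)\le\lambda/(2b^2)$. With probability at least $1-3n^{-10}$, the stationary distribution $\pih$ is unique and
\[
\frac{\norm{\pih-\pi}_2}{\norm{\pi}_2}\le\frac{4b^{5/2}\,\eta(1)}{\lambda}.
\]
\end{theorem}

\begin{theorem}\label{thm:er}
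In the Erd\H{o}s--R\'enyi setting, suppose that $\psum\ge96\log n$ and $\eps(\log n)\le1/(2b^2)$. With probability at least $1-4n^{-10}$, the stationary distribution $\pih$ is unique and
\[
\frac{\norm{\pih-\pi}_2}{\norm{\pi}_2}\le4b^{5/2}\eps(1).
\]
\end{theorem}

Three comments may help to read these statements.
\begin{enumerate}
\item In Theorem \ref{thm:er} we have $p\ge\frac13$, so the normalization $d=3np$ of \cite{KT} is admissible.

\item Suppose that $M>0$ and $p(t')\ge p_{\min}>0$ for all $t'$. Then $\psum\ge\delta p_{\min}$, because $|\calN|\ge\delta$. The choice $\delta=(T^2/(M^2Lnp_{\min}))^{1/3}$, when it lies in $[\frac12,T]$, gives $\eps(1)\le14\,(M/(Lnp_{\min}T))^{1/3}$. This is the rate $T^{-1/3}$ of \cite{KT}.

\item The proof of Theorem \ref{thm:l2} is unchanged if $G$ is replaced by a spanning subgraph selected without looking at the outcomes, such as the trimmed graph of \cite[Section 3.3]{KT}.
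\end{enumerate}

To state the original bounds, let $\Nmin$ and $\Nmax$ be the extreme values of $N_{ij}$ over $\calE$. Let $\xi=1-\max\{\mu_2,-\mu_n\}$, where $1=\mu_1\ge\dots\ge\mu_n$ are the eigenvalues of the simple random walk on $G$.

\begin{corollary}[{\cite[Theorems 1 and 2]{KT}}]\label{cor:l2}
The following hold with $\tilde C_1=15$ and $\tilde C_2=4$.
\begin{enumerate}
\item[(a)] For fixed graphs with $\xi>0$, suppose that
\begin{equation}\label{eq:KT1}
\tilde C_1\sqrt{\frac{\Nmax\dmax\log n}{Ld^2\Nmin^2}}+\frac{4\beta|\calE|}{\dmax}\le\frac{\xi\dmin}{8d\,b^{7/2}} .
\end{equation}
Then, with probability at least $1-3n^{-10}$,
\[
\frac{\norm{\pih-\pi}_2}{\norm{\pi}_2}\le\frac{32\,\beta|\calE|\,b^{7/2}d}{\xi\dmin\dmax}+\frac{8\tilde C_2b^{9/2}}{\xi\dmin}\sqrt{\frac{\Nmax\dmax}{L\Nmin^2}} .
\]
\item[(b)] In the Erd\H{o}s--R\'enyi setting, suppose that $\psum\ge96\log n$ and
\begin{equation}\label{eq:KT2}
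2\tilde C_1\sqrt{\frac{\log n}{Lnp\,\psum}}+16n\beta\le\frac{1}{96b^{7/2}} .
\end{equation}
Then, with probability at least $1-4n^{-10}$,
\[
\frac{\norm{\pih-\pi}_2}{\norm{\pi}_2}\le1536\,n\beta b^{7/2}+64\tilde C_2b^{9/2}\sqrt{\frac{3}{Lnp\,\psum}} .
\]
\end{enumerate}
\end{corollary}

The further hypotheses $n\gtrsim\log n$ and $np\gtrsim\log n$ made in \cite{KT} are not needed.

\subsection{$\ell_\infty$ error bound}

\begin{theorem}\label{thm:linf}
Under the hypotheses of Theorem \ref{thm:er}, with probability at least $1-4n^{-10}$,
\[
\frac{\norm{\pih-\pi}_\infty}{\norm{\pi}_\infty}\le4b\,\eps(\log n)+16b^{5/2}\eps(1).
\]
\end{theorem}

The original bound is written in terms of
\[
\bmax=\max_{t'\in\calN}b(t'),\qquad \gamma=1+\frac{b^{5/2}}{\sqrt{\log n}}\max\Big\{b^2,\frac{\log n}{\sqrt{np}}\Big\}.
\]
We obtain it with the constants $\tilde C_3=\tilde C_4=1$, $\tilde C_5=32$ and $\tilde C_6=7$, in the notation of \cite{KT}.

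\begin{corollary}[{\cite[Theorem 3]{KT}}]\label{cor:linf}
Assume the hypotheses of Corollary \ref{cor:l2}(b) and
\begin{equation}\label{eq:KT3}
96b^{5/2}\Big(4\beta+\sqrt{\frac{\log n}{np}}\Big)\le\frac12 .
\end{equation}
Then, with probability at least $1-4n^{-10}$,
\[
\frac{\norm{\pih-\pi}_\infty}{\norm{\pi}_\infty}\le\frac{12\bmax}{1-\bmax\sqrt{\frac{\log n}{np}}}\left(32\gamma\sqrt{\frac{\log n}{Lnp\,\psum}}+7n\beta b^{7/2}\right).
\]
\end{corollary}

\subsection{Sparse union graphs}

The next result has no hypothesis of the form $\psum\gtrsim\log n$ and requires no trimming of $G$. It includes the static case, where there is one graph, $\beta=0$ and $\psum=p$. It is proved in Appendix \ref{app:sparse} and is not used elsewhere.

\begin{theorem}\label{thm:sparse}
There is an absolute constant $C$ with the following property. In the Erd\H{o}s--R\'enyi setting, suppose that $np\ge Cb^3\log n$ and $\eps(\log n)\le1/(Cb^2)$. With probability $1-O(n^{-10})$, we have $\dmax\le3np$, the stationary distribution $\pih$ is unique, and
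\[
\frac{\norm{\pih-\pi}_2}{\norm{\pi}_2}\lesssim b^{5/2}\eps(1),\qquad
\frac{\norm{\pih-\pi}_\infty}{\norm{\pi}_\infty}\lesssim b\,\eps(\log n)+b^{7/2}\eps(1).
\]
\end{theorem}

\section{$\ell_2$-analysis of the estimator}\label{sec:l2}

In view of \eqref{eq:h}, we need a lower bound on $R$ over vectors with sum zero and an upper bound on $r$. The first lemma, which is deterministic, reduces the former to the latter.

\begin{lemma}[Stability]\label{lem:stab}
Suppose that $\lambda>0$ and $\norm{r}_\infty\le\lambda\pimin/(2b)$. Then every $x\in\R^n$ with $\sum_ix_i=0$ satisfies
\[
\norm{x}_2\le\frac{4b^{3/2}}{\lambda}\norm{Rx}_2 .
\]
\end{lemma}

\begin{proof}
Put $u_i=x_i/\pi_i$ and $V=\sum_i\pi_iu_i^2$, and let $f_{ij}=\pi_i\yb_{ij}$ be the flow from $i$ to $j$. By \eqref{eq:R}, the edge $\{i,j\}$ contributes to $2\ip{u}{Rx}$ the amount
\[
2(u_i-u_j)(f_{ij}u_i-f_{ji}u_j)=(f_{ij}+f_{ji})(u_i-u_j)^2+(f_{ij}-f_{ji})(u_i^2-u_j^2).
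\]
Since $\sum_{j\sim i}(f_{ij}-f_{ji})=r_i$, summing over the edges gives the energy identity
\begin{equation}\label{eq:energy}
2\ip{u}{Rx}=\sum_{\{i,j\}\in\calE}(f_{ij}+f_{ji})(u_i-u_j)^2+\sum_ir_iu_i^2 .
\end{equation}
By \eqref{eq:basic}, $f_{ij}+f_{ji}$ is a convex combination of $\pi_i$ and $\pi_j$, so it is at least $\pimin$. Also $\sum_i\pi_iu_i=0$, so for every $c\in\R$,
\[
V\le V+c^2=\sum_i\pi_i(u_i-c)^2\le\pimax\sum_i(u_i-c)^2 .
\]
Hence, by \eqref{eq:poincare}, the first sum in \eqref{eq:energy} is at least $\lambda V/b$. The second has absolute value at most $\norm{r}_\infty V/\pimin\le\lambda V/(2b)$. Therefore
\[
\frac{\lambda V}{4b}\le\ip{u}{Rx}\le\sqrt{\frac{V}{\pimin}}\,\norm{Rx}_2 ,
\]
and the claim follows from $\norm{x}_2\le\sqrt{\pimax V}$.
\end{proof}

The residual is an affine function of independent Bernoulli variables, so Hoeffding's lemma controls it. The short calculation is in Appendix \ref{app:residual}.

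\begin{lemma}[Size of the residual]\label{lem:res}
For fixed graphs with $\calE\neq\emptyset$, with probability at least $1-3n^{-10}$,
\[
\norm{r}_\infty\le\pimax\,\eta(\log n)\qquad\text{and}\qquad\norm{r}_2\le\sqrt n\,\pimax\,\eta(1).
\]
\end{lemma}

\subsection{Proof of Theorem \ref{thm:l2}}

On the event of Lemma \ref{lem:res} we have $\norm{r}_\infty\le\pimax\lambda/(2b^2)=\lambda\pimin/(2b)$, so Lemma \ref{lem:stab} applies. Applied to the difference of two stationary distributions, it gives uniqueness. Applied to $h$, together with \eqref{eq:h} and $n\pimax\le b$, it gives
\begin{equation}\label{eq:l2}
\frac{\norm{h}_2}{\norm{\pi}_2}\le\sqrt n\,\norm{h}_2\le\frac{4b^{3/2}}{\lambda}\sqrt n\,\norm{r}_2\le\frac{4b^{5/2}\eta(1)}{\lambda}.
\end{equation}
This is the stated bound. \qed

\subsection{Proof of Theorem \ref{thm:er}}\label{sec:er}

By the Chernoff bound \eqref{eq:lower}, each pair has $N_{ij}<\psum/2$ with probability at most $e^{-\psum/8}\le n^{-12}$. So, with probability at least $1-n^{-10}$, all pairs have $N_{ij}\ge\psum/2$. In that case $G$ is complete and $D\le2n/\psum$, whence
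\begin{equation}\label{eq:complete}
\lambda=n,\qquad\eta(s)\le n\,\eps(s).
\end{equation}
Now condition on the graphs and apply Theorem \ref{thm:l2}. \qed

\subsection{Proof of Corollary \ref{cor:l2}}\label{sec:corl2}

(a) By the variational formula for $\mu_2$, the left side of \eqref{eq:poincare} is at least $(1-\mu_2)\min_c\sum_id_i(v_i-c)^2$. Thus $\lambda\ge\xi\dmin>0$. Moreover $\dmax\le|\calE|$, $\dmax\le d$ and $D\le\dmax/\Nmin$, so
\[
\eta(s)\le\frac{2\beta|\calE|d}{\dmax}+8\sqrt{\frac{s\Nmax\dmax}{L\Nmin^2}} .
\]
With $s=\log n$, this shows that \eqref{eq:KT1}, multiplied by $d$, implies $\eta(\log n)\le\lambda/(2b^2)$. With $s=1$, it shows that the bound of Theorem \ref{thm:l2} is at most the stated one, since $b\ge1$.

(b) As $p\le1\le b$, condition \eqref{eq:KT2} implies $\eps(\log n)\le1/(2b^2)$. Theorem \ref{thm:er} then gives the bound $8b^{5/2}\beta+48b^{5/2}(Ln\psum)^{-1/2}$, which is smaller term by term than the stated one. \qed

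\section{$\ell_\infty$-analysis of the estimator}\label{sec:linf}

Let $a_i=\sum_{j\sim i}\yb_{ij}$. Row $i$ of \eqref{eq:h} reads $a_ih_i=\sum_{j\sim i}h_j\yb_{ji}-r_i$. This equation and the first expression in \eqref{eq:r} give, respectively,
\begin{equation}\label{eq:row}
a_i|h_i|\le|r_i|+\sum_{j\sim i}|h_j|\qquad\text{and}\qquad2\pimax a_i\ge r_i+\sum_{j\sim i}\pi_j .
\end{equation}

\subsection{Proof of Theorem \ref{thm:linf}}

We stay on the event of Section \ref{sec:er}. There $G$ is complete, and Lemma \ref{lem:res}, \eqref{eq:l2} and \eqref{eq:complete} give
\[
\norm{r}_\infty\le b\,\eps(\log n)\le\tfrac12,\qquad\norm{h}_1\le\sqrt n\,\norm{h}_2\le4b^{5/2}\eps(1).
\]
The sums in \eqref{eq:row} run over all $j\ne i$. Adding $|h_i|/2$ to the first inequality and $\pimax\ge\pi_i$ to the second, we get
\[
(a_i+\tfrac12)|h_i|\le\norm{r}_\infty+\norm{h}_1,\qquad2\pimax(a_i+\tfrac12)\ge r_i+1\ge\tfrac12 .
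\]
Hence $|h_i|\le4\pimax(\norm{r}_\infty+\norm{h}_1)$ for every $i$, which proves the theorem. \qed

\subsection{Proof of Corollary \ref{cor:linf}}

As in Section \ref{sec:corl2}, we have $\eps(\log n)\le1/(2b^2)$, so Theorem \ref{thm:linf} applies. Since $\gamma\ge1+b^{3/2}/\sqrt{\log n}$, its bound is at most
\begin{equation}\label{eq:cor2}
b\left(192\,\gamma\sqrt{\frac{\log n}{Ln\psum}}+40\,\beta b^{3/2}\right).
\end{equation}
It remains to compare $b$ with $\bmax$, as $t$ need not lie on the grid. The function $1/(1+b(\cdot))=\min_{i\ne j}y^*_{ij}(\cdot)$ is $M$-Lipschitz. For $t'\in\calN$, its value therefore differs from $1/(1+b)$ by at most $\beta\le1/(4b^2)$, and so lies in $[1/(4b),1/b]$. It follows that $b/2\le\bmax\le4b$. By \eqref{eq:KT3}, the denominator $1-\bmax\sqrt{\log n/(np)}$ then lies in $(0,1]$. Substituting $b\le2\bmax$ for the leading factor in \eqref{eq:cor2} gives the claim. \qed

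\section{Discussion}\label{sec:discussion}

\subsection{Related work}

\paragraph{Comparison to the perturbation approach \cite{NOS,CFMW,KT}.} These works compare $\Ph$ with a reversible population chain, and show that the operator norm of the difference is smaller than the spectral gap of that chain. The residual already appears in the perturbation bound of Chen et al.\ \cite{CFMW}, as the vector that drives the error. Lemma \ref{lem:stab} shows that it also certifies stability, so neither the population chain nor an operator norm has to be estimated.

Reading off one coordinate of the stationarity equation is the usual start of an entrywise analysis. Passing from an $\ell_2$ bound to an $\ell_\infty$ bound for Rank Centrality on dense graphs goes back to Jang et al.\ \cite{JKSO}. Appendix \ref{app:sparse} uses the leave-one-out idea of \cite{CFMW}, with the item deleted instead of averaged out. Lee, Makur and Singh \cite{LMS} extend the static entrywise bound to semi-random graphs.

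\paragraph{Comparison to Tian et al.\ \cite{TSSS}.} These authors analyze a kernel version of the estimator when every pair is compared and the strengths are three times continuously differentiable. They obtain asymptotic $\ell_2$ and $\ell_\infty$ rates, with a bias that does not grow with $n$, and a central limit theorem. Their $\ell_2$ analysis uses the spectral norm of the perturbation, and their entrywise analysis uses an expansion based on an approximate group inverse. The argument here needs neither, but it gives no limit law.

\paragraph{Comparison to Yang and Ma \cite{YM}.} This is the closest work in method. For the static model on an arbitrary graph, Yang and Ma analyze a count-weighted Rank Centrality through a stationary-flow identity, energy bounds for truncations, and an iterated contraction of level sets. Their entrywise bound depends on the graph only through a weighted algebraic connectivity. On Erd\H{o}s--R\'enyi graphs it exceeds the sharp rate by a factor $\log n$, so it does not yield Corollary \ref{cor:linf}. We use a single test vector, without truncation or iteration, but obtain entrywise bounds only for Erd\H{o}s--R\'enyi graphs.

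\paragraph{The energy identity.} For $r=0$, identity \eqref{eq:energy} is the familiar fact that a directed Laplacian, scaled by its stationary distribution, has an undirected Laplacian as its symmetric part \cite{Chung,Cohen}. We claim no novelty for this algebra. The simplification comes from scaling the empirical chain by the true distribution. The edge weights are then bounded below for every outcome, and the only cost is the diagonal term $\sum_ir_iu_i^2$.

\subsection{Future work}
\begin{enumerate}
\item \textit{Dynamic range.} We have not optimized the powers of $b$, and we do not know the best exponents for this estimator.
\item \textit{Sparse graphs.} We do not know whether the $\ell_\infty$ bound of Theorem \ref{thm:sparse} has an equally short proof that deletes no vertex.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{Bong} H.~Bong, W.~Li, S.~Shrotriya and A.~Rinaldo. Nonparametric estimation in the dynamic Bradley--Terry model. In \emph{AISTATS}, PMLR 108:3317--3326, 2020.

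\bibitem{BT} R.~A.~Bradley and M.~E.~Terry. Rank analysis of incomplete block designs: I. The method of paired comparisons. \emph{Biometrika}, 39:324--345, 1952.

\bibitem{CFMW} Y.~Chen, J.~Fan, C.~Ma and K.~Wang. Spectral method and regularized MLE are both optimal for top-$K$ ranking. \emph{Annals of Statistics}, 47(4):2204--2235, 2019.

\bibitem{Chung} F.~Chung. Laplacians and the Cheeger inequality for directed graphs. \emph{Annals of Combinatorics}, 9:1--19, 2005.

\bibitem{Cohen} M.~B.~Cohen, J.~Kelner, J.~Peebles, R.~Peng, A.~Sidford and A.~Vladu. Faster algorithms for computing the stationary distribution, simulating random walks, and more. arXiv:1608.03270, 2016.

\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{HKZ} D.~Hsu, S.~M.~Kakade and T.~Zhang. A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electronic Communications in Probability}, 17(52):1--6, 2012.

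\bibitem{JKSO} M.~Jang, S.~Kim, C.~Suh and S.~Oh. Top-$K$ ranking from pairwise comparisons: when spectral ranking is optimal. arXiv:1603.04153, 2016.

\bibitem{KT} E.~Karl\'e and H.~Tyagi. Dynamic ranking with the BTL model: a nearest neighbor based Rank Centrality method. \emph{Journal of Machine Learning Research}, 24(269):1--57, 2023. Statements are numbered as in arXiv:2109.13743.

\bibitem{LMS} D.~Lee, A.~Makur and J.~Singh. Entrywise error bounds for spectral ranking with semi-random adversaries. arXiv:2605.23854, 2026.

\bibitem{Luce} R.~D.~Luce. \emph{Individual Choice Behavior}. Wiley, 1959.

\bibitem{MU} M.~Mitzenmacher and E.~Upfal. \emph{Probability and Computing}, 2nd edition. Cambridge University Press, 2017.

\bibitem{NOS} S.~Negahban, S.~Oh and D.~Shah. Rank Centrality: ranking from pairwise comparisons. \emph{Operations Research}, 65(1):266--287, 2017.

\bibitem{TSSS} X.-Y.~Tian, J.~Shi, X.~Shen and K.~Song. A spectral approach for the dynamic Bradley--Terry model. arXiv:2307.16642, 2023.

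\bibitem{Tropp} J.~A.~Tropp. An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning}, 8(1--2):1--230, 2015.

\bibitem{YM} Y.~Yang and C.~Ma. Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030, 2026.

\end{thebibliography}

\appendix

\section{Technical tools}\label{app:tools}

Theorems \ref{thm:l2}--\ref{thm:linf} use only the following two concentration results.

\paragraph{Hoeffding's lemma \cite{Hoeffding}.} If $Y$ is the average of $K$ independent variables with values in $[0,1]$, then
\begin{equation}\label{eq:hoeff}
\E e^{\theta(Y-\E Y)}\le e^{\theta^2/(8K)}\qquad\text{for all }\theta\in\R .
\end{equation}
Recall that, by Markov's inequality, a bound $\E e^{\theta Z}\le e^{\sigma^2\theta^2/2}$ for all $\theta$ implies
\begin{equation}\label{eq:tail}
\prob(|Z|>\sigma s)\le2e^{-s^2/2}\qquad\text{for all }s>0 .
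\end{equation}

\paragraph{Chernoff bound {\cite[Theorem 4.5]{MU}}.} If $X$ is a sum of independent Bernoulli variables, then
\begin{equation}\label{eq:lower}
\prob(X\le\tfrac12\E X)\le e^{-\E X/8}.
\end{equation}

\section{Proof of Lemma \ref{lem:res}}\label{app:residual}

By \eqref{eq:basic} and \eqref{eq:r}, $|\E r_i|\le2\pimax\beta\dmax$ for every $i$. Put $z=r-\E r$ and $\sigma^2=2\pimax^2D/L$. Since $5\sigma\le8\pimax\sqrt{D/L}$, it suffices to show that $\norm{z}_\infty\le5\sigma\sqrt{\log n}$ and $\norm{z}_2\le5\sigma\sqrt n$ with the stated probability.

For $v\in\R^n$, the sum
\[
\ip{v}{z}=\sum_{\{i,j\}\in\calE}(v_i-v_j)(\pi_i+\pi_j)(\yb_{ij}-\E\yb_{ij})
\]
has independent terms. By \eqref{eq:hoeff} and $(v_i-v_j)^2\le2(v_i^2+v_j^2)$,
\begin{equation}\label{eq:mgf}
\log\E e^{\ip{v}{z}}\le\frac{\pimax^2}{L}\sum_{\{i,j\}\in\calE}\frac{v_i^2+v_j^2}{N_{ij}}\le\frac{\sigma^2\norm{v}_2^2}{2}.
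\end{equation}
Taking $v$ along each coordinate axis and using \eqref{eq:tail}, we get $\prob(\norm{z}_\infty>5\sigma\sqrt{\log n})\le2n\cdot n^{-25/2}\le2n^{-10}$.

For the $\ell_2$ norm we average \eqref{eq:mgf} over a Gaussian vector, as in \cite{HKZ}. If $g\sim N(0,I_n)$ is independent of $z$, then
\[
\E e^{\norm{z}_2^2/(4\sigma^2)}=\E e^{\ip{g}{z}/(\sqrt2\sigma)}\le\E e^{\norm{g}_2^2/4}=2^{n/2}.
\]
By Markov's inequality, $\prob(\norm{z}_2>5\sigma\sqrt n)\le2^{n/2}e^{-25n/4}\le e^{-5n}\le n^{-10}$. \qed

\section{Proof of Theorem \ref{thm:sparse}}\label{app:sparse}

By Theorems \ref{thm:er} and \ref{thm:linf}, we may assume that $\psum<96\log n$. We take $C$ large, which forces $n\ge4$. Implied constants do not depend on $C$. The events below hold simultaneously with probability $1-O(n^{-10})$.

Two more tools are needed. First, let $X$ be a sum of independent variables with values in $[0,B]$. Then $\E e^{X/B}\le e^{2\E X/B}$, because $e^s\le1+2s$ on $[0,1]$. Hence
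\begin{equation}\label{eq:upper}
\prob(X>2\E X+12B\log n)\le n^{-12}.
\end{equation}
Second, for $G\sim\mathcal{G}(n,p)$ we have $\prob(\lambda\le np/2)\le ne^{-np/16}$. This is the matrix Chernoff bound for the graph Laplacian \cite[Theorem 5.1.1 and Section 5.3]{Tropp}.

\subsection{The graph and the $\ell_2$ bound}

These tools give $\lambda\ge np/2$ and $\dmax\le3np$. Next,
\[
\E\frac{1}{N_{ij}+1}=\int_0^1\E s^{N_{ij}}\,ds\le\int_0^1e^{-(1-s)\psum}\,ds\le\frac1{\psum}.
\]
So the variable equal to $1/N_{ij}$ if $i\sim j$, and to $0$ otherwise, has mean at most $\min\{p,2/\psum\}$. We have $\log n\lesssim np$, and $\log n\lesssim n/\psum$ because $\psum<96\log n$. Thus \eqref{eq:upper} yields
\[
D\lesssim n\min\{p,1/\psum\}\lesssim np^2/\psum ,
\]
where the last step uses $p\ge1-e^{-\psum}\ge\frac12\min\{1,\psum\}$. Hence $\eta(s)\lesssim np\,\eps(s)$, and the hypothesis of Theorem \ref{thm:l2} holds for large $C$. On the event of Lemma \ref{lem:res}, Lemma \ref{lem:stab} applies, $\pih$ is unique, and by \eqref{eq:l2},
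\begin{equation}\label{eq:sparse2}
\norm{h}_1\le\sqrt n\,\norm{h}_2\lesssim b^{5/2}\eps(1).
\end{equation}
This proves the $\ell_2$ bound. Finally, \eqref{eq:hoeff} and \eqref{eq:tail} give $|\yb_{jm}-y^*_{jm}|\le\beta+\sqrt{6\log n/(LN_{jm})}$ on every edge, so
\begin{equation}\label{eq:column}
\sum_{j\sim m}(\yb_{jm}-y^*_{jm})^2\le\eta(\log n)^2\qquad\text{for all }m\in[n].
\end{equation}

\subsection{The $\ell_\infty$ bound}

For $m\in[n]$, form the chain on $[n]\setminus\{m\}$ from the comparisons not involving $m$, with normalization $n$. Choose a stationary distribution of this chain by a fixed rule, multiply it by $1-\pi_m$, and insert $\pi_m$ as coordinate $m$. Write the resulting probability vector as $\pi+g^{m}$. Then $g^m_m=0$, and $g^m$ is independent of the edges at $m$. Put
\[
S_m=\sum_{j\sim m}|g^m_j|,\qquad\Delta=\max_m\norm{h-g^m}_2 .
\]
The balance equations of the smaller chain show that $R(\pi+g^m)$ vanishes outside $m$ and its neighbors. Its entry at $j\sim m$ is $(\pi_j+\pi_m)(\yb_{jm}-y^*_{jm})+g^m_j\yb_{jm}$, and its entry at $m$ is $r_m-\sum_{j\sim m}g^m_j\yb_{jm}$. The vector $h-g^m$ has sum zero, and $R(h-g^m)=-R(\pi+g^m)$. So Lemmas \ref{lem:stab} and \ref{lem:res} and \eqref{eq:column} give
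\begin{equation}\label{eq:Delta}
\Delta\le\frac{4b^{3/2}}{\lambda}\Big(3\pimax\eta(\log n)+2\max_mS_m\Big).
\end{equation}
Since $g^m_m=0$ for each $m$, we have $\norm{h}_\infty\le\Delta$, and therefore $\norm{g^m}_\infty\le2\Delta$. Also $\norm{g^m}_1\le\norm{h}_1+\sqrt n\,\Delta$. Applying \eqref{eq:upper} conditionally on $g^m$, and then these two bounds, we obtain for all $m$
\begin{equation}\label{eq:S}
S_m\le2p\norm{g^m}_1+12\norm{g^m}_\infty\log n\lesssim np\,(H+\kappa\Delta),
\end{equation}
where
\[
H=\pimax\,\eps(\log n)+\frac{\norm{h}_1}{n},\qquad\kappa=\frac{\sqrt{np}+\log n}{np}.
\]
Together, \eqref{eq:Delta} and \eqref{eq:S} give $\Delta\lesssim b^{3/2}(H+\kappa\Delta)$. By hypothesis $b^{3/2}\kappa\le2/\sqrt C$. For large $C$ we conclude that $\Delta\lesssim b^{3/2}H$, and so $\kappa\Delta\lesssim H$. It follows that
\[
|r_m|+\sum_{j\sim m}|h_j|\le\norm{r}_\infty+S_m+\sqrt{\dmax}\,\Delta\lesssim np\,H .
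\]
Taking a coordinate vector in \eqref{eq:poincare} gives $d_m\ge(1-\frac1n)\lambda\ge\frac34\lambda$. As $|r_m|\le\lambda\pimin/2$, the second inequality in \eqref{eq:row} yields $a_m\ge\lambda/(8b)\ge np/(16b)$. The first inequality in \eqref{eq:row} now gives $\norm{h}_\infty\lesssim bH$. By \eqref{eq:sparse2} and $1/n\le\pimax$, we have $H\lesssim\pimax(\eps(\log n)+b^{5/2}\eps(1))$, which completes the proof. \qed

\end{document}
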